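# Provably Efficient Exploration of Almost Every Block MDP via Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du et al. (2019) explore a block MDP using least-squares regression on single observations, provided its latent states have separated backward probability vectors. On many transition graphs this assumption fails for every choice of probabilities. We show that regression nevertheless explores almost every model on every graph. Take an arbitrary block MDP, multiply each transition probability by an independent factor in $[e^{-\sigma},e^{\sigma}]$, and renormalize. With high probability, a sequence of regression and clustering steps finds a policy cover at a cost polynomial in $1/\sigma$ and the usual parameters, including inverse reachability. No separation margin is needed, and some latent states may never be told apart. Independence across time is essential: a three-state time-homogeneous model defeats the least-squares oracle on a whole interval of parameters.

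## 1 Introduction

We consider exploration in environments whose rich observations are emitted by a few hidden states. The algorithm PCID of Du et al. (2019) reduces this task to a basic supervised problem: predict a label from one observation. Its analysis requires a margin $\gamma>0$ between the *backward probability vectors* of distinct states.

Later algorithms dispense with the margin by using stronger primitives, such as regression on pairs of observations (Misra et al., 2020; Mhammedi et al., 2023). In the worst case this is necessary. Golowich et al. (2024) show under cryptographic assumptions that single-observation regression is insufficient. Rohatgi and Foster (2025) show, under a regularity condition, that exploration is equivalent to regression on pairs.

One might hope that separability holds for typical models, so that the worst case hardly matters. It does not. If two states can be entered only through the same state-action pair, their backward vectors coincide whatever the probabilities are. Every tree with a chance node has $\gamma=0$. This raises a question: *is there a transition graph on which regression itself fails for typical probabilities?*

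We prove that there is none. Our guarantee has three features.

*Valid on every graph:* An adversary chooses the latent model, and its nonzero probabilities are slightly perturbed. The adversary then chooses the emissions and the decoder class. The perturbation adds no edges, so combination locks remain hard for random exploration.

*Efficient with the original oracle:* The algorithm solves only well-specified regression problems on single observations. Its cost is polynomial and has no dependence on $\gamma$. To our knowledge, earlier episodic guarantees with this oracle needed separability, determinism, a short horizon, or exploratory data supplied in advance.

*Accompanied by lower bounds:* Polynomial dependence on $1/\sigma$ is unavoidable, and the result is false if all time steps share one perturbation.

The main difficulty is that the perturbation need not make states distinguishable. We show instead that the surviving ambiguities are harmless. If the states in each class of a partition look alike, and still look alike *to first order* in every transition probability, then policies that see only the class are nearly optimal for reaching each individual state.

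## 2 Setting and Task Definition

### 2.1 Block MDPs and Policy Covers

A block MDP (BMDP) has $K$ actions and latent states in levels $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $M$. In state $s$ the agent sees a context $x\sim q(\cdot\mid s)$, takes an action $a$, and moves to a state $s'\sim p(\cdot\mid s,a)$ of the next level. The level is visible. Different states have disjoint emission supports, so some unknown decoder $f^*$ maps contexts to their states.

Write $\mathbb P^\pi(s)$ for the probability that policy $\pi$ visits $s$, and $\mathbb P^\pi(B,s)$ for the probability that it visits both the set $B$ and $s$. Let $\mu(s)=\max_\pi\mathbb P^\pi(s)$ and $\mu_{\min}=\min_s\mu(s)$. An *$\epsilon$-policy cover* contains, for each $s$, a policy with $\mathbb P^\pi(s)\ge\mu(s)-\epsilon$.

**Definition 2.1 (Regression oracle).** The oracle receives $n(\rho,\delta)$ i.i.d. pairs $(x,y)$, with contexts from one level, $y\in\{0,1\}$, and $\mathbb E[y\mid x]=g(f^*(x))$ for some $g$. With probability at least $1-\delta$ it returns $\hat g$ with $\mathbb E(\hat g(x)-g(f^*(x)))^2\le\rho^2$.

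Let $\mathcal F$ be a finite class of level-preserving decoders containing $f^*$. Least squares over $\{\phi\circ f:f\in\mathcal F,\ \phi:\mathcal S\to[0,1]\}$ is the scalar case of the ERM oracle of Du et al. By Hoeffding's inequality and a grid on $\phi$, it satisfies the definition with $n=O(\rho^{-4}(M\log(2/\rho)+\log(|\mathcal F|/\delta)))$.

### 2.2 Perturbed Transitions

**Definition 2.2 ($\sigma$-perturbation).** For each edge $e=(s,a,s')$ draw $\theta_e$ independently and uniformly from $[-\sigma,\sigma]$, and set
$$p_\theta(s'\mid s,a)\propto p(s'\mid s,a)\exp(\theta_{(s,a,s')}).$$

Zeros and deterministic transitions are unchanged. The probability of any trajectory changes by a factor of at most $e^{2H\sigma}$.

**Example (Coin chain).** Let $H=3$. The agent starts in state $o$, and each later level has states $o,z_0,z_1$. The action *stay* keeps the current state. The action *move* sends $z_0$ and $z_1$ to $o$. From $o$ at level $t$, *move* tosses a coin, leading to $z_1$ with probability $c_t$ and to $z_0$ otherwise.

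At level 2, the states $z_0$ and $z_1$ have the same unique parent pair, so $\gamma=0$ for all coins. Telling them apart is still useful. By keeping a good toss and redoing a bad one, the agent ends in $z_1$ with probability $c_1+(1-c_1)c_3$.

## 3 Coloring Approach

### 3.1 Stable Colorings

In place of a full decoder we learn a *coloring* $\kappa$ up to level $h$, meaning a partition of each of $\mathcal S_1,\dots,\mathcal S_h$. The class $\kappa(s)$ is the *color* of $s$. A *$\kappa$-policy* is a map from colors to actions. We say that $\kappa$ *$\epsilon$-covers* a level if each state $u$ of that level has a $\kappa$-policy $\psi$ with $\mathbb P^\psi(u)\ge\mu(u)-\epsilon$.

Regression can split a color when its states differ in the colors they come from or lead to. The next definition describes when no such split remains.

**Definition 3.1 (Stability).** A coloring up to level $h$ is *$\eta$-stable* if there are a transition kernel $\hat p$ on colors and weights $w(s)\ge0$, summing to one on each color, such that for every color $B$ below level $h$, every $s\in B$ and every $a$,
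$$\sum_C\big|p(C\mid s,a)-\hat p(C\mid B,a)\big|\le\eta,\tag{1}$$
$$\sum_{s'}\Big|\sum_{r\in B}w(r)p(s'\mid r,a)-\hat p(\kappa(s')\mid B,a)\,w(s')\Big|\le\eta.\tag{2}$$

### 3.2 Stability and Coverage

Stability alone does not give coverage. In the coin chain with all coins equal to $c$, the coloring $\{o\},\{z_0,z_1\}$ is $0$-stable, yet its policies end in $z_1$ with probability at most $c$. Our main structural result says that every such failure is fragile.

**Theorem 3.1.** Let $\sigma,\epsilon,\delta,\mu_0\in(0,1]$. There is
$$\eta\ge\sigma\delta\,\big(\epsilon\mu_0/(2MH)\big)^{O(1)},$$
depending only on these parameters and $M,H$, such that for every $p$ the following holds with probability at least $1-\delta$ over its $\sigma$-perturbation. If $\mu_{\min}(p_\theta)\ge\mu_0$, then in $p_\theta$, for every $h$, every $\eta$-stable coloring up to level $h$ $\epsilon$-covers level $h$.

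Stable colorings need not identify the states. If a coin sends the agent down one of two parallel deterministic tracks, merging the tracks is stable for every bias.

There are exponentially many colorings, so the proof (Appendix B) cannot afford a union bound over them. It builds one sequence of splits from values and derivatives at $\theta=0$, and shows that every stable coloring must make these splits.

## 4 Algorithm for Perturbed BMDPs

The algorithm builds covers $\Pi_h$ one level at a time. Unlike PCID, it revisits earlier levels, because a distinction found late can supply labels for an earlier one. In the coin chain with unequal coins, the final state carries information about when the coin was tossed. Once decoded, the final state serves as a label for the first toss.

Let $D_t$ be the law of $(x_t,a_t,x_{t+1})$ when we follow a uniformly chosen policy of $\Pi_t$ to level $t$ and then act uniformly. The algorithm maintains decoders $f_t$ with values in $\{1,\dots,M\}$. At stage $h$, an *example for level $t$* is one of the following, chosen by a fair coin if $t<h$ and always the first if $t=h$:

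- Draw $(x,a,x')\sim D_{t-1}$. Output the context $x'$ with label $(\leftarrow,f_{t-1}(x),a)$.
- Draw $(x,a,x')\sim D_t$. Output the context $x$ with label $(\rightarrow,f_{t+1}(x'),a)$.

**Algorithm 1 (Policy cover via two-way decoding).**

1. Let $f_1$ be constant and let $\Pi_1$ contain the 0-step policy.
2. For $h=2,\dots,H+1$:
   - (a) Let $f_h$ be constant.
   - (b) *Sweep:* for $t=2,\dots,h$, replace $f_t$ by Split$(t)$. Repeat until a sweep adds no color.
   - (c) For each $t<h$, draw $N_p$ samples from $D_t$. Let $\hat p$ be the empirical law of $f_{t+1}(x')$ given $(f_t(x),a)$.
   - (d) For each color of level $h$, use dynamic programming to maximize its probability under $\hat p$. Compose the resulting policy with frozen copies of the decoders and add it to $\Pi_h$.

**Algorithm 2 (Split$(t)$).**

1. Draw $N_g$ examples for level $t$. Regress the indicator of each of the $2MK$ labels on the context, obtaining a vector-valued $\hat{\mathbf g}$.
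2. Draw $U$ uniformly from $[0,\tau]^{2MK}$ and set $\operatorname{cell}(\mathbf z)=\lfloor(\mathbf z+U)/\tau\rfloor$ coordinatewise.
3. Draw $N_\phi$ more examples and list the distinct pairs $(f_t(x),\operatorname{cell}(\hat{\mathbf g}(x)))$.
4. Return the decoder mapping $x$ to the position of its pair in the list, or to 1 if the pair is absent.

The algorithm aborts if a list exceeds $M$ entries or the total number of sweeps exceeds $MH$. For a suitable decoding accuracy $\xi$, we establish the following invariant with high probability.

**Claim 4.1.** After stage $h$ there is a coloring $\kappa$ up to level $h$ with these properties.

- *Accuracy:* Up to renaming colors, $\mathbb P_{x\sim q(\cdot\mid s)}[f_t(x)\ne\kappa(s)]\le\xi$ for all $t\le h$ and $s\in\mathcal S_t$.
- *Stability:* $\kappa$ is $\eta$-stable with the estimated kernel $\hat p$.
- *Coverage:* $\Pi_h$ is an $\epsilon$-policy cover of $\mathcal S_h$.

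**Theorem 4.1 (Main result).** Fix any $p$ and any $\sigma,\epsilon,\delta,\mu_0\in(0,1]$. With probability at least $1-\delta$ over the $\sigma$-perturbation, the following holds whenever $\mu_{\min}(p_\theta)\ge\mu_0$.

For all block emissions and every regression oracle, Algorithm 1 returns, with probability at least $1-\delta$, an $\epsilon$-policy cover for $p_\theta$ with at most $M$ policies per level. It makes at most $2M^2KH^2$ oracle calls, each at inverse-polynomial accuracy. With the ERM oracle, the number of episodes and the remaining computation are
$$\operatorname{poly}\big(M,K,H,\ 1/\sigma,\ 1/\epsilon,\ 1/\delta,\ 1/\mu_0,\ \log|\mathcal F|\big).$$

Appendix C gives the parameters and the proof. The exponents are large and unoptimized. The bound depends on reachability, as PCID's does, and we do not know whether this dependence can be removed.

## 5 Limits of the Guarantee

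The coin chain shows what the perturbation must provide. Consider classes $\mathcal F$ formed by choosing one of $N$ decoders $f_{t,1},\dots,f_{t,N}$ at each level $t\in\{2,3,4\}$. An *ERM learner* knows the latent model and accesses the class through two kinds of queries:

- It may evaluate any $f_{t,i}(x)$.
- It may submit arbitrarily labeled contexts of level $t$ and receive the pair $(i,\phi)$ minimizing the squared loss of $\phi\circ f_{t,i}$. Ties go to the least $i$.

Its output policies may make the same queries. It has *budget $T$* if it uses at most $T$ episodes, outputs at most $T$ policies, and has total query length at most $T$ both in training and in each execution of a policy.

**Theorem 5.1.** Let $c\in[1/3,2/3]$, and let the coin chain have $|c_t-c|\le\Delta\le1/200$ for all $t$. For every $T$ there are $N,L=\operatorname{poly}(T)$ with the following property. For every ERM learner with budget $T$ that uses at most $n$ episodes, where $n\Delta^2\le1/200$, there are emissions on $L+1$ contexts per level and a class $\mathcal F\ni f^*$ of size at most $N^3$ on which it finds a $0.1$-policy cover with probability at most $1/4$.

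A $\sigma$-perturbation of the fair chain has $\Delta\le\sigma/2$. For small $\sigma$, efficient ERM learners therefore need $\Omega(\sigma^{-2})$ episodes.

If all levels share one perturbation, then $\Delta=0$ and the restriction on $n$ disappears. The budget must then be $|\mathcal F|^{\Omega(1)}$ for every bias in $[1/3,2/3]$, although $M,K,H$ and $1/\mu_{\min}$ are constants.

## A Comparison with Related Frameworks

The regression, clustering and planning loop, and the use of decoded predecessors as labels, come from Du et al. (2019). Misra et al. (2020) merge states with identical backward dynamics and observe that one policy is optimal for all of them. Their relation is defined through the true preceding observations. Ours refers only to neighboring colors, so it can merge more, and the analogous conclusion is false without the perturbation.

Golowich et al. (2024) ask which BMDPs are tractable given regression. They trace hardness to *open-loop indistinguishability*, in which all action sequences induce the same state distributions. Theorem 5.1 adapts this mechanism to a model where it persists for every parameter value. Rohatgi and Foster (2025) show that single-observation regression suffices when the learner can reset to earlier observations. We use no resets.

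Condition (1) is approximate bisimulation (Givan et al., 2003). Condition (2) is an approximate weighted form of exact lumpability (Rogers and Pitman, 1981; Buchholz, 1994). Reaching such conditions by repeated splitting is classical.

Our average-case model is a form of smoothed analysis (Spielman and Teng, 2004). Smoothed analyses of graph labeling (Gaudio et al., 2022; Anastos et al., 2024) change edges in order to distinguish vertices. Here the graph is fixed and some states stay indistinguishable. The new ingredient that handles them is Lemma B.4.

## B Proof of Theorem 3.1

We begin with three auxiliary lemmas. Write $\hat{\mathbb P}$ for probabilities under the color kernel $\hat p$.

**Lemma B.1.** Let $\kappa$ be $\eta$-stable up to level $h$ and let $\psi$ be a $\kappa$-policy.

(a) From two states of the same color, the probabilities that $\psi$ reaches a given union of level-$h$ colors differ by at most $2H\eta$.

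(b) If $B$ is a union of colors of a level $t<h$ and $u\in\mathcal S_h$, then
$$\big|\mathbb P^\psi(B,u)-w(u)\hat{\mathbb P}^\psi(B,\kappa(u))\big|\le H\eta.$$
The same holds for mixtures of $\kappa$-policies.

*Proof.* (a) By (1), the largest difference between the true value function and that of the color model grows by at most $\eta$ per backward step.

(b) Let $\lambda_j$ be the law of $s_j$, restricted to the event $s_t\in B$ when $j\ge t$. Let $\hat\lambda_j(s)$ be $w(s)$ times the corresponding probability of $\kappa(s)$ under $\hat p$. These agree at $j=1$. The true transition and the restriction to $B$ are both $\ell_1$ contractions. By (2), applying them to $\hat\lambda_j$ gives $\hat\lambda_{j+1}$ up to error $\eta$. Hence $\|\lambda_h-\hat\lambda_h\|_1\le H\eta$. Mixtures follow by averaging. ∎

**Lemma B.2 (Smoothness).** Let $R(\theta)$ be the probability of an event under a fixed mixture of latent policies, from a fixed starting state. Then
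$$|\partial_eR|\le R,\qquad\sum_{e'}|\partial_{e'}R|\le2HR,\qquad\sum_{e'}|\partial_e\partial_{e'}R|\le3HR.$$
Let $R_0$ be another such probability with $R_0(0)\ge m$, and let $\sigma\le1/(4H)$. Then on $\|\theta\|_\infty\le\sigma$, both $\varphi=R/R_0$ and each $\partial_e\varphi$ stay within $28H\sigma/m$ of their values at $0$.

*Proof.* A trajectory uses each pair $(s,a)$ at most once. The derivative of its log-probability along $e=(s,a,s')$ is
$$\mathbf 1[e\text{ used}]-\mathbf 1[(s,a)\text{ used}]\,p_\theta(s'\mid s,a).$$
These numbers lie in $[-1,1]$ and have absolute sum at most $2H$. Each has a gradient of $\ell_1$ norm at most $1/2$. Summing over trajectories gives the three bounds.

It follows that $R_0\ge me^{-2H\sigma}\ge m/2$ on the cube, so $\varphi\le2/m$. The quotient rule gives
$$\sum_{e'}|\partial_{e'}\varphi|\le4H\varphi,\qquad\sum_{e'}|\partial_e\partial_{e'}\varphi|\le(3+2+2+3+4)H\varphi=14H\varphi.$$
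Integrate along the segment from $0$ to $\theta$. ∎

For a level $t$ and a smooth function $F(\theta)$, define
$$\|F\|_t=|F(0)|+\max_e|\partial_eF(0)|,$$
where $e$ ranges over edges leaving levels below $t$, and an empty maximum is zero. This seminorm satisfies $\|FG\|_t\le\|F\|_t\|G\|_t$.

The next lemma says that an expectation cannot vanish to first order through cancellation alone.

**Lemma B.3.** Let $\psi$ be a deterministic map from states to actions, let $D:\mathcal S_t\to[-1,1]$, and let $G(\theta)=\mathbb E_\theta^\psi D(s_t)$. Then
$$\mathbb E_0^\psi D(s_t)^2\le2M^2H\,\|G\|_t.$$

*Proof.* Let $V(r)$ be the expected value of $D(s_t)$ from state $r$ at $\theta=0$. For $e=(r,\psi(r),r')$ leaving a level below $t$,
$$\partial_eG(0)=\mathbb P_0^\psi(r)\,p(r'\mid r,\psi(r))\,\big(V(r')-V(r)\big).$$
The martingale $V(s_1),\dots,V(s_t)$ has orthogonal increments, so
$$\mathbb E_0^\psi D(s_t)^2=G(0)^2+\sum_{e=(r,\psi(r),r')}\partial_eG(0)\big(V(r')-V(r)\big).$$
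The sum has at most $M^2H$ terms, and $|V|\le1$. ∎

### B.1 First-Order Agreement Implies Coverage

In this subsection assume $\mu_{\min}(p)\ge\bar\mu$ and $\epsilon\le\bar\mu/2$. Quantities without a subscript $\theta$ refer to $p$. Put
$$m=\frac{\bar\mu}{2M^2},\qquad\zeta=\frac{\bar\mu\,\epsilon^4}{169M^2H^5}.$$

Suppose a coloring $\mathcal P$ $\epsilon$-covers all levels below $h$. Each state $s$ of those levels then has a $\mathcal P$-policy $\psi_s$ reaching it with probability at least $\mu(s)/2$.

For $u\in\mathcal S_h$ we have $\mu(u)\le\sum_{s\in\mathcal S_{h-1}}\mu(s)\max_ap(u\mid s,a)$. So some $\psi_s$, followed by a fixed action, reaches $u$ with probability at least $\bar\mu/(2M)$. The uniform mixture $\chi$ of these policies, one for each $u$, satisfies $\mathbb P^\chi(u)\ge m$ on $\mathcal S_h$.

A *signature* for $(\mathcal P,h)$ is a function of one of two forms, where $\psi$ is a $\mathcal P$-policy.

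- *Forward*, on a level below $h$: $\varphi(r;\theta)$ is the probability in $p_\theta$ that $\psi$, started at $r$, reaches a given color of level $h$.
- *Backward*, on level $h$: $\varphi(u;\theta)=\mathbb P_\theta^\psi(B,u)/\mathbb P_\theta^\chi(u)$ for a given color $B$ below level $h$.

A signature is *flat* if $\varphi(\cdot\,;0)$ and each $\partial_e\varphi(\cdot\,;0)$ vary by at most $\zeta$ within every color.

**Lemma B.4.** If all signatures for $(\mathcal P,h)$ are flat, then $\mathcal P$ $\epsilon$-covers level $h$.

*Proof.* Fix $u\in\mathcal S_h$, with color $C$. We construct a policy $\pi$ aimed at $C$ and show that it is nearly optimal for $u$.

For a state or set $Z$ at level $h$, let $Q_Z(r,b)$ be the probability of reaching $Z$ by taking action $b$ at $r$ and following $\pi$ afterwards. Choose a representative $r_B$ of each color $B$. Define the $\mathcal P$-policy $\pi$ backward through the levels by $\pi(B)\in\arg\max_bQ_C(r_B,b)$.

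Fix a state $s$ at a level $t<h$, with color $B$, and an action $a$. Write $a^*=\pi(B)$ and $\bar Q_b=Q_C(r_B,b)$. We will show
$$A:=Q_u(s,a)-Q_u(s,a^*)\le\epsilon/H.\tag{3}$$
Flatness of the forward signatures gives
$$|Q_C(r,b)-\bar Q_b|\le\zeta\quad\text{for all }r\in B\text{ and all }b.\tag{4}$$

*Step 1: a combination that vanishes to first order.* Let $\theta$ vary only on edges leaving levels below $t$. This leaves every $Q_Z(r,b)$ with $r\in B$ unchanged. Set
$$\nu(r)=\mathbb P_\theta^{\psi_s}(r),\qquad R_b(Z)=\sum_{r\in B}\nu(r)Q_Z(r,b),$$
$$X(Z)=\mathbb P_\theta^\chi(Z),\qquad W=X(u)/X(C).$$
The function $\varphi_b(v)=R_b(v)/X(v)$ is the restriction of a backward signature. Its policy follows $\psi_s$ before level $t$, plays $b$, and then follows $\pi$.

By Lemma B.2, $\|W\|_t\le3$, $\sum_{v\in C}\|X(v)\|_t\le2$ and $\sum_{r\in B}\|\nu(r)\|_t\le2$. By flatness, $\|\varphi_b(u)-\varphi_b(v)\|_t\le2\zeta$ for $v\in C$. Therefore
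$$\|R_b(u)-WR_b(C)\|_t=\Big\|W\sum_{v\in C}X(v)\big(\varphi_b(u)-\varphi_b(v)\big)\Big\|_t\le12\zeta.$$
By (4), $\|R_b(C)-\nu(B)\bar Q_b\|_t\le2\zeta$. Combining the two bounds,
$$\|R_b(u)-W\nu(B)\bar Q_b\|_t\le18\zeta.$$
The factor $W\nu(B)$ does not depend on $b$, so we can eliminate it. The function $G=\bar Q_{a^*}R_a(u)-\bar Q_aR_{a^*}(u)$ satisfies $\|G\|_t\le36\zeta$.

*Step 2: passing to a single state.* We have $G=\mathbb E_\theta^{\psi_s}D(s_t)$, where $D$ vanishes outside $B$ and
$$D(r)=\bar Q_{a^*}Q_u(r,a)-\bar Q_aQ_u(r,a^*)\quad(r\in B).$$
Since $\psi_s$ reaches $s$ with probability at least $\bar\mu/2$, Lemma B.3 gives $(\bar\mu/2)D(s)^2\le72M^2H\zeta$. Hence $|D(s)|\le12\epsilon^2/(13H^2)$.

*Step 3: bounding the advantage.* Since $\bar Q_a\le\bar Q_{a^*}$, we have $\bar Q_{a^*}A\le D(s)$. By (4), also $A\le Q_C(s,a)\le\bar Q_{a^*}+\zeta$. If $A>0$, then
$$A^2\le\bar Q_{a^*}A+\zeta\le\frac{12\epsilon^2}{13H^2}+\zeta\le\frac{\epsilon^2}{H^2}.$$
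This proves (3).

Finally, let $\pi^*$ be an optimal latent policy for reaching $u$. Telescoping gives the performance difference identity (Kakade and Langford, 2002):
$$\mu(u)-\mathbb P^\pi(u)=\sum_{t<h}\mathbb E^{\pi^*}\big[Q_u(s_t,a_t)-Q_u(s_t,\pi(s_t))\big].$$
By (3), the right side is at most $\epsilon$. ∎

### B.2 Small Perturbations

Keep the assumptions and notation of B.1, and suppose
$$\sigma\le\sigma_0:=\frac{m\zeta}{112MH},\qquad\eta=\frac{\delta\sigma\zeta m^2}{16M^3H^2}.\tag{5}$$
We prove the conclusion of Theorem 3.1 with accuracy $2\epsilon$.

**A deterministic sequence of splits.** Let $\mathcal P_0$ have one color per level. If $\mathcal P_i$ fails to $\epsilon$-cover some level of $p$, let $h_i$ be the first such level. By Lemma B.4, some signature $\varphi_i$ for $(\mathcal P_i,h_i)$ is not flat. On some color, its values at $0$, or those of one partial derivative, span more than $\zeta$. Sort these numbers and split the color at a gap larger than $\zeta/M$, obtaining $\mathcal P_{i+1}$.

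The sequence is finite and ends with a coloring that $\epsilon$-covers every level. It does not depend on $\theta$.

**The splits are visible after perturbation.** Let step $i$ separate $u$ from $v$, and put
$$F(\theta)=\varphi_i(u;\theta)-\varphi_i(v;\theta),\qquad\beta=\frac{16H\eta}{m^2}=\frac{\delta\sigma\zeta}{M^3H}.$$
By Lemma B.2, $F$ and its partial derivatives move by at most $56H\sigma/m\le\zeta/(2M)$ from their values at $0$. So one of two cases holds throughout the cube.

- $|F|>\zeta/(2M)>\beta$.
- Some $\partial_eF$ has constant sign and magnitude above $\zeta/(2M)$.

In the second case, conditioning on all coordinates except $\theta_e$ gives
$$\Pr[|F(\theta)|\le\beta]\le\frac{2M\beta}{\zeta\sigma}=\frac{2\delta}{M^2H}.$$
At most $M^2H/2$ pairs are ever separated. With probability at least $1-\delta$, all of them have $|F(\theta)|>\beta$. Fix such a $\theta$.

**Every stable coloring makes these splits.** Let $\kappa$ be $\eta$-stable up to level $h$ in $p_\theta$. Suppose it refines $\mathcal P_i$ on those levels and $h_i\le h$. Then $\mathcal P_i$-policies are $\kappa$-policies, and $\mathcal P_i$-colors are unions of $\kappa$-colors. Suppose step $i$ separates $u,v$ but $\kappa(u)=\kappa(v)$. We apply Lemma B.1 up to level $h_i$.

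If $\varphi_i$ is forward, part (a) gives $|F(\theta)|\le2H\eta\le\beta$.

If $\varphi_i=R/X$ is backward, part (b) approximates $R(u),R(v),X(u),X(v)$ within $H\eta$ by numbers $w(u)y,\ w(v)y,\ w(u)y',\ w(v)y'$ in $[0,1]$. (For $X$, take $B=\{s_1\}$.) Thus $|R(u)X(v)-R(v)X(u)|\le4H\eta$. Since $X\ge m/2$, again $|F(\theta)|\le\beta$.

Both cases contradict the choice of $\theta$, so $\kappa$ refines $\mathcal P_{i+1}$. By induction it refines a coloring that $\epsilon$-covers level $h$ in $p$. Passing from $p$ to $p_\theta$ changes each reaching probability by at most $2H\sigma$, and $4H\sigma\le\epsilon$. Hence $\kappa$ $2\epsilon$-covers level $h$ in $p_\theta$.

### B.3 General Perturbations

Given the parameters of Theorem 3.1, define $\sigma_0$ using $\bar\mu=\mu_0/2$ and accuracy $\min(\epsilon,\bar\mu)/2$. Divide the cube into equal subcubes of half-width
$$\sigma'=\sigma/\lceil\sigma/\sigma_0\rceil\in[\sigma\sigma_0/2,\ \sigma_0].$$
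Conditioned on a subcube, $p_\theta$ is a $\sigma'$-perturbation of the model at its center.

If the subcube contains a model with $\mu_{\min}\ge\mu_0$, its center has $\mu_{\min}\ge e^{-2H\sigma'}\mu_0\ge\bar\mu$, and B.2 applies. On the other subcubes there is nothing to prove. Averaging proves the theorem, with $\eta$ given by (5) at $\sigma'$. ∎

## C Proof of Theorem 4.1 and Claim 4.1

We may assume $\epsilon\le\mu_0/2$. Take $\eta$ from Theorem 3.1 at accuracy $\epsilon/2$, and decrease it if needed so that $\eta\le\epsilon/(6H)$. Fix a $\theta$ with $\mu_{\min}(p_\theta)\ge\mu_0$ for which that theorem's conclusion holds, and write $p$ for $p_\theta$. Set
$$m_0=\frac{\mu_0}{2MK},\quad\tau=\frac{\eta m_0}{36MK},\quad\delta'=\frac{\delta}{5MH^2},\quad N_\phi=\Big\lceil\frac{\log(M/\delta')}{m_0}\Big\rceil,\quad\xi=\min\Big(\tau,\frac{\delta'}{N_\phi}\Big),$$
$$\rho=\frac{\xi\tau\delta'm_0}{2M^2KH},\qquad N_g=n\Big(\rho,\frac{\delta'}{2MK}\Big),\qquad N_p=\Big\lceil\frac{2(M^2K+\log(1/\delta'))}{\tau^2}\Big\rceil.$$

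We argue by induction on $h$. For $t<h$, coverage by $\Pi_t$ implies that under $D_t$ each pair $(s,a)$ has probability at least $\mu(s)/(2MK)\ge m_0$. Each next state $s'$ also has probability at least $m_0$, since $\sum_{s,a}\mu(s)p(s'\mid s,a)\ge\mu(s')$. So every state has probability at least $m_0$ in the examples for its level.

**Establishing accuracy.** Consider one call to Split, conditioned on the past. Given the latent state, an example's context and label are independent, even if the neighboring decoders make errors. The regressions are therefore exactly well specified. Let $\mathbf g(s)$ be the law of the label given $s$. Define the new coloring of this level by the pairs $(\kappa(s),\operatorname{cell}(\mathbf g(s)))$.

Except with probability $\delta'$, we have $\mathbb E\|\hat{\mathbf g}(x)-\mathbf g(s)\|_1\le2MK\rho$. The random grid separates points $\mathbf z,\mathbf z'$ with probability at most $\|\mathbf z-\mathbf z'\|_1/\tau$. By Markov's inequality, except with a further probability $\delta'$, the fraction of examples placed in the wrong cell is at most
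$$\frac{2MK\rho}{\tau\delta'}=\frac{\xi m_0}{MH}.$$
So the probability of computing the wrong pair, given any state, exceeds the old decoding error by at most $\xi/(MH)$. Over at most $MH$ sweeps it stays at most $\xi$.

Except with probability $2\delta'$, the $N_\phi$ examples include every state and all receive the correct pair. The list then consists exactly of the new colors, and the new decoder is correct whenever the pair is.

On these events the colorings only refine. At most $(M-1)H$ sweeps add a color and at most $H$ do not, so the algorithm never aborts.

**Establishing stability.** In the last sweep of stage $h$, no color splits. States of one color therefore share a cell, and their vectors $\mathbf g$ are within $2MK\tau$ in $\ell_1$.

Let $w(s)$ be the probability of $s$ given its color, in the examples for its level. Let $J(s,y)$ be the joint law of the state and label when the label uses the true neighboring color. Using true colors changes the joint law by at most $2\xi$ in $\ell_1$. Hence on each level
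$$\sum_{s,y}\big|J(s,y)-w(s)J(\kappa(s),y)\big|\le2MK\tau+4\xi\le\alpha:=6MK\tau.\tag{6}$$

Fix $t<h$, and let $\Lambda(s,a,s')=\nu(s)p(s'\mid s,a)/K$ be the latent law of $D_t$. As usual, a set in place of a state denotes a sum. The $\rightarrow$ labels at level $t$ and the $\leftarrow$ labels at level $t+1$ each have weight at least $1/2$. So (6) gives
$$\sum_{s,a,C}\big|\Lambda(s,a,C)-w(s)\Lambda(\kappa(s),a,C)\big|\le2\alpha,\tag{7}$$
$$\sum_{B,a,s'}\big|\Lambda(B,a,s')-w(s')\Lambda(B,a,\kappa(s'))\big|\le2\alpha.\tag{8}$$
For $t=1$, (7) is trivial with $w(s_1)=1$. By (7), the numbers $d(s)=w(s)\nu(\kappa(s))-\nu(s)$ satisfy $\sum_s|d(s)|\le2\alpha$.

Let $\bar p(C\mid B,a)=K\Lambda(B,a,C)/\nu(B)$. For $s\in B$,
$$\frac{\nu(s)}K\big(p(C\mid s,a)-\bar p(C\mid B,a)\big)=\Lambda(s,a,C)-w(s)\Lambda(B,a,C)+\frac{d(s)}K\bar p(C\mid B,a).$$
Similarly,
$$\begin{aligned}&\frac{\nu(B)}K\Big(\sum_{r\in B}w(r)p(s'\mid r,a)-\bar p(\kappa(s')\mid B,a)w(s')\Big)\\&\qquad=\Lambda(B,a,s')-w(s')\Lambda(B,a,\kappa(s'))+\sum_{r\in B}\frac{d(r)}Kp(s'\mid r,a).\end{aligned}$$
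Each right side has $\ell_1$ norm at most $4\alpha$, and each prefactor is at least $m_0$. Thus (1) and (2) hold for $\bar p$ with error $4\alpha/m_0$.

By Hoeffding's inequality and a union bound over subsets, the empirical law of decoded triples is within $\tau$ of its mean in $\ell_1$, except with probability $\delta'$. It is then within $\tau+4\xi\le\alpha$ of the law of true color triples. Normalizing gives $\|\hat p(\cdot\mid B,a)-\bar p(\cdot\mid B,a)\|_1\le2\alpha/m_0$. So $\kappa$ is stable with kernel $\hat p$ and error $6\alpha/m_0=\eta$.

**Establishing coverage.** Fix $u\in\mathcal S_h$. By Theorem 3.1, some $\kappa$-policy reaches $u$ with probability at least $\mu(u)-\epsilon/2$. By Lemma B.1(b) with $B=\{s_1\}$, the policy maximizing $\hat{\mathbb P}^\psi(\kappa(u))$ is worse by at most $2H\eta$. Running it with the learned decoders loses at most $H\xi$ more, by coupling until the first decoding error. The total loss is at most $\epsilon/2+3H\eta\le\epsilon$.

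There are at most $MH^2$ calls to Split, each failing with probability at most $4\delta'$. There are at most $H^2$ transition estimates, each failing with probability at most $\delta'$. The total failure probability is at most $\delta$. Each Split makes $2MK$ oracle calls, and all sample sizes are polynomial as claimed. ∎

## D Proof of Theorem 5.1

**A random instance.** At each level $t\in\{2,3,4\}$, state $o$ emits a special symbol that all decoders recognize. There are $L$ other contexts. Draw the entries $f_{t,i}(x)$ for these contexts independently from $\mathrm{Ber}(c)$, identifying bit $b$ with $z_b$. Draw independent uniform indices $I_t\in\{1,\dots,N\}$. State $z_b$ emits a uniform context with $f_{t,I_t}(x)=b$.

We first analyze the chain with all coins equal to $c$. After training, run each output policy $k=\lceil200\log(100T)\rceil$ times. Let $E$ be the event that some policy ends in $z_1$ in at least a $c+0.05$ fraction of its runs. Including these runs, the number of episodes plus the total query length is at most some $T'=\operatorname{poly}(T)$. Set $N=300T'$.

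**Removing collisions.** Generate emissions by rejection sampling, revealing table entries only when needed. Each proposal of a fresh context is accepted with probability at least $1/3$. The probability that a proposal repeats a used context, or that the learner names a rejected one, is $O(T'^2/L)$. Choose $L$ so that this is at most $0.01$, and so that an empty block has probability at most $0.01$.

Outside the collision event, the experiment couples with an *ideal* one. There, each emitted context is new and its entry in row $I_t$ is the latent bit. All other entries are independent $\mathrm{Ber}(c)$.

**The true indices stay hidden.** Call $I_t$ *exposed* when it is evaluated or returned by ERM. To *mask* level $t$, omit $I_t$ from ERM and answer its evaluations with 0. Masking changes nothing before the first exposure.

Fix $t$ and mask the other two levels. Whether the agent is in $o$ is determined by its actions. When a nonspecial level-$t$ context is emitted, its bit is the latest toss of that episode, which has so far affected nothing visible. This bit is a fresh $\mathrm{Ber}(c)$ variable. It later affects the learner only through that one table entry.

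Row $I_t$ is therefore generated exactly like every other row, and the learner's view is independent of $I_t$. The learner evaluates or receives at most $T'$ indices. So the probability that the first exposure in the ideal experiment occurs at level $t$ is at most $T'/N$. The probability of any exposure is at most $3T'/N=0.01$.

**A masked learner fails.** With all levels masked, the learner's view is independent of all tosses. Given this view, the test runs end in $z_1$ independently, each with probability $c$ or $0$. Hoeffding's inequality gives $\Pr(E)\le Te^{-k/200}\le0.01$. Hence $\Pr(E)\le0.03$ in the real experiment.

If some output policy ends in $z_1$ with probability at least $c+0.1$, then $E$ occurs with conditional probability at least $0.99$. So the learner outputs such a policy with probability less than $0.04$.

**Unequal coins.** An episode contains at most two tosses. Replacing $c$ by $(c_1,c_2,c_3)$ therefore changes any reaching probability by at most $2\Delta$. A $0.1$-policy cover for the unequal chain contains a policy that, in the equal chain, ends in $z_1$ with probability at least
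$$c+c(1-c)-0.1-4\Delta>c+0.1.$$

Each toss contributes KL divergence at most $\Delta^2/(c(1-c))\le4.5\Delta^2$. By the chain rule and Pinsker's inequality, the two training transcripts are within total variation $\sqrt{4.5n\Delta^2}\le0.15$. The learner thus finds a cover with probability at most $0.19$ over the random instance. The blocks are nonempty with probability at least $0.99$, so some valid instance has success probability below $1/4$. ∎
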